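# Smooth Path Functions for the Easy Path Wavelet Transform and the Regularity of Region Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal $N$-term estimate of Plonka, Iske and Tenorth for the *Easy Path Wavelet Transform* (EPWT) of piecewise Hölder smooth images of order $\alpha>1$ assumes that the samples can be ordered along smooth path functions. We determine when such functions exist. Let the regions be Lipschitz domains, let the samples lie on a square lattice, and let $\alpha$ not be an integer. Then the path conditions can be met, with a tolerance of a sufficiently large multiple of the mesh size, if and only if every region has a $C^\alpha$ boundary. Otherwise the number of path interruptions has at least the same order as for a row-by-row scan. Paths without self-intersections exist if and only if, in addition, every region has exactly one hole. We also show that the tolerance at the lower levels cannot be of smaller order than the mesh size.

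**Key words.** wavelet transform along pathways, path smoothness condition, boundary regularity, transport distance

**AMS Subject classifications.** 42C40, 41A63, 49Q22, 53A04

## 1 Introduction

Optimal approximation rates for piecewise smooth images usually require smooth edges. The curvelet estimates in [3] assume edges of class $C^2$, and bandelets [12] reach the squared error $\mathcal O(N^{-\alpha})$ when both the image and its edges are of class $C^\alpha$.

The EPWT, introduced by Plonka [13], seems to depend much less on the edges. It orders the samples along a path, applies one level of a univariate wavelet transform, and repeats this with every second point. Variants have been developed in [2, 9, 16]. For Hölder exponents $\alpha\le1$, the estimate

$$\|f-f_N\|_2^2\le CN^{-\alpha} \tag{1.1}$$

was proved in [15]. For $\alpha>1$, Plonka, Iske and Tenorth [14] derive (1.1) from conditions on the paths. If $h$ is the mesh size, these conditions ask for a curve of length $\mathcal O(1/h)$ with uniformly bounded $C^\alpha$ norm, which respects the regions and jumps only a bounded number of times. Its values at equidistant times must match the samples one-to-one, up to an error $\mu h$.

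Two facts about these conditions are given in [14, Section 3.2], both credited there to J.-M. Mirebeau. On the pixel grid they fail for $\mu<1/4$. In a circular ring, an Archimedean spiral is proposed for the highest level when $1<\alpha<2$. We know of no other result on their solvability. The approximation of measures by curves with bounded speed or acceleration is studied in [4, 6, 8], but those works use averaged distances and do not ask what such curves imply about the domain.

In this paper we ask which regions admit smooth path functions. For Lipschitz regions, lattice samples and non-integer $\alpha>1$, the answer is as follows.

* The conditions can be met at all levels, for some $\mu$, **if and only if every region has a $C^\alpha$ boundary**. One pathway per region is then enough.
* In all other cases at least $c/h$ pathways are needed, which is the order of a row-by-row scan. This applies to every partition of the square.
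* The paths can be chosen without self-intersections if and only if, in addition, every region has exactly one hole. Thus the topology of the example in [14] is the only possible one.

For integer $\alpha$, a boundary of class $C^{\alpha-1,1}$ is sufficient and one of Zygmund class $B^\alpha_{\infty,\infty}$ is necessary. We do not close this gap.

The main point is necessity. A path need not follow the boundary, and it may cross itself in many directions. Nevertheless the boundary inherits its full smoothness, however large $\alpha$ is. So the hypotheses of [14] contain the same edge regularity as the bandelet model.

Our results concern these hypotheses only. The derivation of (1.1) in [14] also assumes a stability property of polyharmonic splines, which we do not address. Nor do we claim that the EPWT performs badly when the hypotheses fail.

The paper is organized as follows. Section 2 fixes the model and proves a transport estimate. Section 3 derives the regularity of the boundary from the path conditions, and Section 4 constructs the paths. Section 5 contains the characterizations and the lower bound for the tolerance.

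## 2 Path Functions and Transport Distances

### 2.1 Regions and Samples

Throughout, $\alpha>1$, $m=\lceil\alpha\rceil-1$ and $\theta=\min\{\alpha-1,1\}$. We write $C^\alpha$ for $C^{m,\alpha-m}$, and likewise for other exponents. The norm includes the suprema of all derivatives up to order $m$. Constants in $\lesssim$ and $\asymp$ do not depend on the levels $J$ and $j$.

A *Lipschitz domain* is a bounded connected open set that lies locally on one side of a Lipschitz graph. Let $\Omega\subset[0,1]^2$ be such a domain. The *regions* $\Omega_1,\dots,\Omega_K$ are disjoint Lipschitz domains whose closures have the union $\overline\Omega$.

For each $J$ we are given a set $I_{2J}\subset\overline\Omega$ of $2^{2J}$ samples. Each sample is assigned to one region whose closure contains it. The samples are always assumed to be *quasi-uniform*: for a fixed $\kappa>0$, their mutual distances are at least $\kappa2^{-J}$, and every point of $\Omega$ is within $\kappa^{-1}2^{-J}$ of a sample.

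We speak of *lattice samples* if, moreover, $I_{2J}$ agrees with a translate of $|\Omega|^{1/2}2^{-J}\mathbb Z^2$ in the part of $\Omega$ at distance more than $\kappa^{-1}2^{-J}$ from $\partial\Omega$. The freedom near $\partial\Omega$ allows the cardinality to be exactly $2^{2J}$. The pixel grid of the unit square is an example.

### 2.2 The Path Conditions

Put $h_j=2^{-j/2}$. A *path function* of level $j$ is a map $\tilde p^j:[0,1)\to\overline\Omega$. Its *nodes* are $\tilde p^j(2^{-j}\ell)$, $0\le\ell<2^j$. We set $\tilde\Gamma^{2J}=I_{2J}$ and let $\tilde\Gamma^{j-1}$ consist of the nodes of $\tilde p^j$ with even index, counted with multiplicity. It is convenient to rescale time,

$$\gamma^j(s)=\tilde p^j(h_js),\qquad 0\le s<1/h_j,$$

so that the $\ell$-th node is $\gamma^j(\ell h_j)$. The conditions of [14, Sections 3.1 and 3.2] then take the following form.

**(R) Region condition.** The time interval is divided into $B_j$ intervals, called *pathways*. Each pathway is assigned to a region and is mapped into its closure.

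**(S) Path smoothness condition.** On each pathway, $\|\gamma^j\|_{C^\alpha}\le A$.

**(T) Tolerance condition.** There is an enumeration $p^j$ of $\tilde\Gamma^j$ such that $|\gamma^j(\ell h_j)-p^j(\ell)|\le\mu_jh_j$ for all $\ell$.

Up to constants, (S) is the requirement $\|\tilde p^j\|_{C^\beta}\lesssim2^{j\beta/2}$, $\beta\le\alpha$, of [14]. The diameter condition of [14] follows, since consecutive nodes of a pathway have distance at most $Ah_j$. A sequence $\tilde p^{2J},\dots,\tilde p^1$ satisfying (R), (S) and (T) is called a *path system*.

We call a time $s$ *inner* if $[s-1,s+1]$ lies in one pathway. The other times have measure at most $2B_j$.

**Remark.** At the highest level, (T) is formula (3.1) of [14]. For the lower levels, the tolerance printed there is $\mu2^{-j}$. Presumably $\mu2^{-j/2}$ is meant. Theorem 5.4 shows that the printed version cannot be satisfied.

### 2.3 A Transport Estimate

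For probability measures $\sigma,\sigma'$ with compact support, let $W_\infty(\sigma,\sigma')$ be the least $r$ for which they have a coupling supported in $\{|x-y|\le r\}$. This is a metric. By Strassen's theorem [18], $W_\infty(\sigma,\sigma')\le r$ if and only if $\sigma(E)\le\sigma'(\{\operatorname{dist}(\cdot,E)\le r\})$ for all closed sets $E$. For the normalized counting measures of two $n$-point families, Hall's marriage theorem then gives a bijection that moves no point by more than $r$.

Let $\lambda_G$ be the normalized Lebesgue measure on $G$. The next lemma is a version for bounded domains of a principle of Laczkovich [11] and of Sodin and Tsirelson [17]. A related estimate for densities is in [7].

**Lemma 2.1** *Let $G$ be a Lipschitz domain, $\delta>0$, and $\sigma$ a probability measure on $\overline G$ with*

$$\Big|\int f\,d\sigma-\int f\,d\lambda_G\Big|\le\delta\,\|f\|_{W^{1,1}(G)}$$

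*for all Lipschitz functions $f$. Then $W_\infty(\sigma,\lambda_G)\le C_G\,\delta$.*

**Proof.** By Poincaré's inequality, we may replace the right-hand side by $C\delta\int|\nabla f|\,d\lambda_G$. Let $d$ be the shortest-path metric of $\overline G$. It is equivalent to the Euclidean metric, and $\lambda_G$ is doubling for it.

Let $E\subset\overline G$ be closed and nonempty, and put $Z=\{d(\cdot,E)\ge r\}$. It suffices to prove $\sigma(E)\le\lambda_G(\overline G\setminus Z)$ for $r=C_G\delta$, and we may assume $Z\ne\emptyset$. Write $Z_t=\{0<d(\cdot,Z)<t\}$. The function $f=\min\{1,d(\cdot,Z)/r\}$ equals $1$ on $E$, so

$$\sigma(E)\le\lambda_G(\overline G\setminus Z)-\tfrac12\lambda_G(Z_{r/2})+C\delta r^{-1}\lambda_G(Z_r). \tag{2.1}$$

Choose a maximal $r/2$-separated subset of $\{d(\cdot,Z)=r/4\}$. The open balls of radius $r/4$ about its points are disjoint and lie in $Z_{r/2}$. The balls of radius $2r$ cover $Z_r\setminus Z_{r/2}$, as one sees by following a shortest path to $Z$. Hence $\lambda_G(Z_r)\lesssim\lambda_G(Z_{r/2})$, and (2.1) gives the claim for large $C_G$. □

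**Lemma 2.2** *For lattice samples, the proportion assigned to $\Omega_i$ tends to $|\Omega_i|/|\Omega|$. For large $J$, the normalized counting measure of these samples has $W_\infty$-distance $\mathcal O(2^{-J})$ from $\lambda_{\Omega_i}$.*

**Proof.** Let $h=2^{-J}$, and give each sample of $\Omega_i$ the mass $|\Omega|h^2$. If a sample $z$ has distance more than $(\kappa^{-1}+1)h$ from $\partial\Omega_i$, spread its mass uniformly over the lattice square centered at $z$. Otherwise spread it over $\Omega_i\cap B(z,h)$.

The resulting density is bounded, and it equals $1$ outside a boundary strip of width $\mathcal O(h)$. The integral of $|f|$ over this strip is $\lesssim h\|f\|_{W^{1,1}(\Omega_i)}$. So the total mass is $|\Omega_i|+\mathcal O(h)$, and Lemma 2.1 applies after normalization. □

## 3 Boundary Regularity Forced by the Path Conditions

We first explain the idea. One might hope to find the boundary as a limit of pathways, but pathways can fill a neighborhood of the boundary uniformly without following it. For example, consider the straight lines at distance $s>1$ from the origin, with uniformly distributed direction and weight $s(s^2-1)^{-1/2}ds$. They cover the exterior of the unit disk with constant density. A limit of such lines meets the circle in at most one point.

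We use the uniform density instead. On a vertical slice, the mass below a fixed height determines the height of the boundary. This mass is an average over pathways, so it is as smooth as they are, except that their speeds cost one derivative. We recover that derivative by using very short slices.

Throughout this section we make the following assumption.

**(H)** The samples are lattice samples. Along a sequence $J\to\infty$ there are path functions of level $2J$ satisfying (R), (S) and (T), with fixed $A$, with $\mu_{2J}\le\mu$, and with $B_{2J}=o(2^J)$.

We write $h=2^{-J}$ and $\gamma=(\gamma_1,\gamma_2)=\gamma^{2J}$.

### 3.1 Density and Speed at the Highest Level

**Lemma 3.1** *For every continuous function $f$,*

$$|\Omega|\,h\int_0^{1/h}f(\gamma(s))\,ds\longrightarrow\int_\Omega f. \tag{3.1}$$

*Moreover, there is $c>0$ such that, for large $J$, $|\gamma'(s)|\ge c$ at all inner times.*

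**Proof.** For an inner time $s\in[\ell h,(\ell+1)h)$ we have $|\gamma(s)-p^{2J}(\ell)|\le(A+\mu)h$. The other times have measure $o(1/h)$. So (3.1) follows from Lemma 2.2.

Choose $M$ such that every disk of radius $(\mu+1)h$ contains fewer than $M$ samples. Let $s$ be inner. The $M$ nodes with times in $[s,s+Mh)$ lie within

$$Mh\big(|\gamma'(s)|+\mathcal O((Mh)^\theta)\big)$$

of $\gamma(s)$. If $|\gamma'(s)|<1/(2M)$ and $J$ is large, this is less than $h$. By (T), a disk of radius $(\mu+1)h$ would then contain $M$ samples. □

### 3.2 An Identity on Vertical Slices

Fix a point of $\partial\Omega_i$. Choose Cartesian coordinates centered there such that, near the origin, $\Omega_i=\{y>g(x)\}$. Here $g(0)=0$, and $g$ has Lipschitz constant at most $L$, where $L\ge1$.

**Lemma 3.2** *There are $r,C>0$ and a finite measure $\nu$ on the set $\mathcal K$ of pairs $(u,w)$ of functions on $[-r,r]$ with*

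$$\|u\|_{C^\alpha}\le C,\qquad\|w\|_{C^{\alpha-1}}\le C,\qquad u\ge g,\qquad w\ge1/C,$$

*such that*

$$\int_{\mathcal K}\phi(u(x))\,w(x)\,d\nu=\int_{g(x)}^\infty\phi(y)\,dy \tag{3.2}$$

*for all $|x|<r$ and all continuous $\phi$ vanishing on $[2Lr,\infty)$.*

**Proof.** We choose first a small $\tau\in(0,1)$ and then $r$ much smaller than $\tau$. Put $Q=(-r,r)\times(-2Lr,2Lr)$.

Let $s$ be an inner time of a pathway of $\Omega_i$ with $\gamma(s)\in Q$, and let $v=\gamma'(s)$. Both points

$$\gamma(s\pm\tau)=\gamma(s)\pm\tau v+\mathcal O(\tau^{1+\theta})$$

lie in $\{y\ge-L|x|\}$. Therefore $|v_2|\le L|v_1|+\mathcal O(\tau^\theta+r/\tau)$. Since $|v|\ge c$, we obtain $|v_1|\ge c/(2L+2)$. Hence $|\gamma_1'|\ge c'=c/(4L+4)$ on $[s-\tau,s+\tau]$.

If $2r<c'\tau$, then $\gamma_1$ runs through all of $[-r,r]$ within this time interval. Call the corresponding arc a *passage*. It is the graph of a function $u$ on $[-r,r]$, and we put $w=|ds/dx|$. By the inverse function theorem, $(u,w)\in\mathcal K$ for a constant $C$ independent of $J$.

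The time interval of a passage is a connected component of $\gamma_1^{-1}([-r,r])$ and has length at least $2r/A$. So different passages have disjoint time intervals, and there are $\mathcal O(1/h)$ of them. The measures

$$\nu_J=|\Omega|\,h\sum_{\text{passages}}\delta_{(u,w)}$$

thus have bounded mass. As $\mathcal K$ is compact for uniform convergence, a subsequence converges weakly to a measure $\nu$.

Consider the measure on $Q$ given by

$$f\longmapsto\int_{\mathcal K}\int_{-r}^rf(x,u(x))\,w(x)\,dx\,d\nu .$$

It is carried by $\{y\ge g(x)\}$. By (3.1) it is dominated by Lebesgue measure, so it does not charge the graph of $g$. On the open set $Q\cap\Omega_i$ it equals Lebesgue measure, again by (3.1), because every inner time spent there belongs to a passage.

Taking $f=\psi(x)\phi(y)$ gives (3.2) for almost all $x$. Both sides of (3.2) are continuous in $x$. □

### 3.3 Finite Differences of the Boundary

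Let $\Delta_\delta^k$ be the $k$-th forward difference with step $\delta$. We use a classical fact, see [5, Chapter 2]. If $g$ is continuous on a compact interval, $\beta>0$ is not an integer, and $|\Delta^k_\delta g|\lesssim\delta^\beta$ for some $k>\beta$ and all small $\delta$, then $g\in C^\beta$. For integer $\beta$, this estimate defines the Zygmund class $B^\beta_{\infty,\infty}$.

**Theorem 3.3** *Assume (H). If $\alpha$ is not an integer, every region has a $C^\alpha$ boundary. If $\alpha$ is an integer, the boundaries are locally graphs of functions in $B^\alpha_{\infty,\infty}$.*

**Proof.** Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $t>0$ be small and $|b-g(x)|\le t$. Then (3.2) gives

$$\int_{\mathcal K}\phi\Big(\frac{u(x)-b}{t}\Big)w(x)\,d\nu=b-g(x)+t\int_0^\infty\phi. \tag{3.3}$$

With $b=g(x)$ we see that

$$\nu\{u(x)-g(x)\le t\}\lesssim t. \tag{3.4}$$

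Fix $|x_0|\le r/2$, an integer $k\ge2$, and an affine function $T$ with $T(x_0)=g(x_0)$ and $|T'|\le L$. If $t\ge2Lk\delta$, we may use (3.3) with $b=T(x)$ on all of $[x_0,x_0+k\delta]$. Taking differences yields

$$-\Delta^k_\delta g(x_0)=\int_{\mathcal K}\Delta^k_\delta\Big[\phi\Big(\frac{u-T}{t}\Big)w\Big](x_0)\,d\nu .$$

The integrand vanishes unless $u(x_0)-g(x_0)\lesssim t$. So (3.4) implies

$$|\Delta^k_\delta g(x_0)|\lesssim t\,\sup\Big|\Delta^k_\delta\Big[\phi\Big(\frac{u-T}{t}\Big)w\Big](x_0)\Big|, \tag{3.5}$$

where the supremum is over the pairs in $\mathcal K$ with $u(x_0)-g(x_0)\lesssim t$. We apply (3.5) twice.

*Step 1: a Hölder continuous tangent.* Take $k=2$, $T$ constant and $t=\delta^{1-\theta/2}$. Replace $u$ by its linear Taylor polynomial at $x_0$ and $w$ by $w(x_0)$. This changes the bracket by $\mathcal O(\delta^{1+\theta}/t+\delta^\theta)$. The new bracket has second difference $\mathcal O(\delta^2/t^2)$. Hence

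$$|\Delta^2_\delta g(x_0)|\lesssim\delta^{1+\theta}+t\delta^\theta+\delta^2/t\lesssim\delta^{1+\theta/2},$$

and $g\in C^{1+\theta/2}$ on $[-r/2,r/2]$.

*Step 2: the full smoothness.* Let $|x_0|\le r/4$ and $\varepsilon=\theta/4$. Take $k\ge\alpha/\varepsilon$ and $t=2Lk\delta$, and let $T$ be the tangent to $g$ at $x_0$.

For a pair occurring in (3.5), the function $u-g$ is nonnegative, bounded in $C^{1+\theta/2}$, and of size $\mathcal O(\delta)$ at $x_0$. Evaluating it at $x_0\pm\sqrt\delta$, as in the proof of Glaeser's inequality, we find

$$|u'(x_0)-g'(x_0)|\lesssim\delta^{1/2}+\delta^{\theta/4}\lesssim\delta^\varepsilon. \tag{3.6}$$

Now replace $u$ and $w$ by their Taylor polynomials at $x_0$ of degrees $m$ and $m-1$. On $[x_0,x_0+k\delta]$ this changes the bracket by $\mathcal O(\delta^{\alpha-1})$.

Substitute $x=x_0+\delta^{1-\varepsilon}\xi$. The polynomial that replaces $(u-T)/t$ has bounded coefficients in $\xi$:

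* the constant term is bounded because $u(x_0)-g(x_0)\lesssim t$;
* the linear coefficient is bounded by (3.6);
* the coefficient of $\xi^n$, $n\ge2$, is $\mathcal O(\delta^{n(1-\varepsilon)-1})=\mathcal O(1)$.

The polynomial that replaces $w$ also has bounded coefficients. So the new bracket has a bounded $k$-th derivative for $\xi\in[0,1]$. The step in $\xi$ is $\delta^\varepsilon$, so its $k$-th difference is $\mathcal O(\delta^{k\varepsilon})$. Thus (3.5) gives

$$|\Delta^k_\delta g(x_0)|\lesssim\delta\,(\delta^{\alpha-1}+\delta^{k\varepsilon})\lesssim\delta^\alpha .\qquad□$$

## 4 Construction of Smooth Path Functions

Let $G$ be a bounded domain with $C^\alpha$ boundary, and let $\mathbb T=\mathbb R/\mathbb Z$. We cover $\overline G$ by overlapping annuli and run a spiral through each of them. The speed is adjusted so that the overlapping spirals together have constant density.

### 4.1 A Covering by Annuli

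**Lemma 4.1** *There are finitely many $C^\alpha$ embeddings $\Phi_a:\mathbb T\times[0,1]\to\overline G$, mapping $\mathbb T\times(0,1)$ into $G$, such that*

$$\int f\,d\lambda_G=\sum_a\int_{\mathbb T}\int_0^1f(\Phi_a(\xi,r))\,\rho_a(\xi,r)\,\chi_a(r)\,dr\,d\xi \tag{4.1}$$

*for all continuous $f$. Here $\chi_a$ is smooth, positive on $(0,1)$ and has integral $1$. The function $\rho_a\in C^{\alpha-1}(\mathbb T\times[0,1])$ is strictly positive and uniformly Lipschitz in $r$. If $G$ has exactly one hole, one embedding suffices.*

**Proof.** Let $b(\xi)$ be a regular $C^\alpha$ parametrization of a boundary component, and let $\mathbf n(\xi)$ be a smooth transversal field pointing into $G$. For small $\eta$, the map $b(\xi)+\eta r\,\mathbf n(\xi)$ is a collar. We modify it to

$$\Phi(\xi,r)=\zeta(r)b(\xi)+(1-\zeta(r))\tilde b(\xi)+\eta r\,\mathbf n(\xi).$$

Here $\zeta$ is smooth, equals $1$ for $r\le1/8$ and vanishes for $r\ge1/4$, and $\tilde b\in C^\infty$ is sufficiently close to $b$ in $C^1$. Embeddings form an open set in $C^1$. So we obtain disjoint collars of the boundary components that are smooth in $r$ everywhere and smooth in both variables for $r\ge1/4$.

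Let $G_0$ be $\overline G$ without the parts $r<1/2$ of the collars. Let $G_1$ be $\overline G$ without their parts $r\le1/4$. Then $G_0$ is a compact subset of the open set $G_1$. Cover $G_0$ by the interiors of finitely many closed circular rings in $G_1$, parametrized by polar coordinates. The collars and the rings are our embeddings.

For a collar, take $\chi_a$ positive on $[0,1)$ and vanishing to infinite order at $1$. For a ring, let $\chi_a$ vanish to infinite order at both ends. Extending each term by zero, put

$$\Sigma=\sum_a\frac{\chi_a}{|\det D\Phi_a|}\circ\Phi_a^{-1},\qquad\rho_a=\frac1{|G|\;\Sigma\circ\Phi_a}.$$

The function $\Sigma$ is positive and of class $C^{\alpha-1}$ on $\overline G$, and it is smooth in $G_1$. Formula (4.1) follows by a change of variables. Near the part $r\le1/4$ of a collar, only that collar contributes to $\Sigma$. There $\rho_a=|\det D\Phi_a|/(|G|\chi_a)$, which has a bounded $r$-derivative. Hence every $\rho_a$ is uniformly Lipschitz in $r$.

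If $G$ has one hole, then $G_0$ is a smooth compact annulus. Orient the two collars compatibly. By the uniqueness of collars [10, Chapter 8], their parts $r\le1/2$, rescaled in $r$, extend smoothly across $G_0$ to one diffeomorphism $\Phi:\mathbb T\times[0,1]\to\overline G$. Take $\chi=1$ and $\rho=|\det D\Phi|/|G|$. □

### 4.2 A Uniformly Distributed Curve

**Lemma 4.2** *For each integer $N\ge2$ there is a curve $q_N:[0,1]\to G$ such that $s\mapsto q_N(s/N)$ is bounded in $C^\alpha([0,N])$ uniformly in $N$, and the image $\sigma_N$ of Lebesgue measure under $q_N$ satisfies*

$$W_\infty(\sigma_N,\lambda_G)\lesssim1/N .$$

*If $G$ has exactly one hole, $q_N$ can be chosen injective.*

**Proof.** Fix one embedding and omit its index. Choose $0=r_0<\dots<r_N=1$ with $\int_{r_k}^{r_{k+1}}\chi=1/N$. Put $r_0'=r_1/2$, $r_N'=(r_{N-1}+1)/2$, and $r_k'=r_k$ otherwise. Let $\omega$ be a smooth increasing bijection of $[0,1]$ whose derivatives all vanish at both ends. Define

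$$R(k+\xi)=r_k'+\omega(\xi)(r_{k+1}'-r_k'),\qquad0\le\xi\le1,\quad0\le k<N.$$

Then $R$ is strictly increasing with values in $(0,1)$, and each of its derivatives is bounded independently of $N$. Since $R(k+\xi)\in[r_k,r_{k+1}]$, every Lipschitz function $H$ satisfies

$$\Big|\frac1N\sum_{k=0}^{N-1}H(R(k+\xi))-\int_0^1H\chi\Big|\le\frac1N\int_0^1|H'|. \tag{4.2}$$

Traverse the spiral $\xi\mapsto\Phi(\xi,R(\xi))$, $0\le\xi\le N$, with the time element $ds=\rho(\xi,R(\xi))\,d\xi$. The factor $\rho(\xi,R(\xi))$ is bounded below and bounded in $C^{\alpha-1}$. So the spiral is uniformly bounded in $C^\alpha$ as a function of $s$.

Apply (4.2) to $H(r)=f(\Phi(\xi,r))\rho(\xi,r)$, where $f$ is Lipschitz, and integrate over $\xi\in[0,1]$. As $\rho$ is Lipschitz in $r$, we get

$$\Big|\frac1N\int_{\text{spiral}}f\,ds-\iint(f\circ\Phi)\,\rho\,\chi\Big|\lesssim\frac1N\|f\|_{W^{1,1}(G)}. \tag{4.3}$$

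If there are several embeddings, we join their spirals. Extend $R$ smoothly to $[-2,N+2]$, with values in $(0,1)$ and bounded derivatives, so that $R=1/2$ on the first and the last unit interval. Because $\max|H|\le\int_0^1(|H|+|H'|)$, the four extra turns preserve (4.3).

The ends of the spirals, with their time parametrizations, are now smooth and independent of $N$. We can therefore connect consecutive spirals smoothly by fixed regular arcs in $G$. By the trace inequality, each such arc satisfies $\int|f|\,ds\lesssim\|f\|_{W^{1,1}(G)}$.

We have obtained a single curve $\gamma:[0,\Lambda]\to G$ with $\Lambda\asymp N$, uniformly bounded in $C^\alpha$. By (4.1) and (4.3),

$$\Big|\frac1N\int_0^\Lambda f(\gamma(s))\,ds-\int f\,d\lambda_G\Big|\lesssim\frac1N\|f\|_{W^{1,1}(G)}.$$

The choice $f=1$ gives $\Lambda=N+\mathcal O(1)$. So the same estimate holds with $1/\Lambda$ in front of the first integral, and Lemma 2.1 applies to $q_N(t)=\gamma(\Lambda t)$.

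If there is only one embedding, no joining is needed. The curve is then injective because $R$ is strictly increasing. □

### 4.3 All Levels of the EPWT

**Theorem 4.3** *Let $\alpha>1$, let all regions have $C^\alpha$ boundaries, and assume lattice samples. Then there are $A$ and $\mu$ such that, for every $J$, there is a path system with at most one pathway per region and with $\mu_j\le\mu$ at every level. Each node is matched with a point of its own region. If every region has exactly one hole, all path functions can be chosen injective.*

**Proof.** Let $n_i^j$ be the number of points of $\tilde\Gamma^j$ that belong to $\Omega_i$. Divide $[0,1)$ into half-open intervals of lengths $2^{-j}n_i^j$. On the $i$-th interval, if it is nonempty, let $\tilde p^j$ be the curve $q_N$ for $G=\Omega_i$ and $N=\lceil1/h_j\rceil$, affinely reparametrized.

Since $|n_i^{j-1}-n_i^j/2|\le1/2$, we have $|n_i^j-2^{j-2J}n_i^{2J}|\le1$. By Lemma 2.2 there is a $j_0$, independent of $J$, such that $n_i^j\asymp2^j$ and $n_i^j\ge2$ for $j_0\le j\le2J$. At these levels, (R) and (S) follow from Lemma 4.2.

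For $j\ge j_0$, the nodes in $\Omega_i$ are the values of $q_N$ at parameters with spacing $1/n_i^j$. The Lipschitz constant of $q_N$ is $\mathcal O(N)$. So the normalized counting measure of these nodes is within $W_\infty$-distance $\mathcal O(N/n_i^j)=\mathcal O(h_j)$ of $\sigma_N$, and hence of $\lambda_{\Omega_i}$. The same holds for the nodes with even index.

It follows that the points of $\tilde\Gamma^j$ belonging to $\Omega_i$ also have a normalized counting measure within $\mathcal O(h_j)$ of $\lambda_{\Omega_i}$. For $j=2J$ this is Lemma 2.2. For $j<2J$ it is the statement about the even nodes of level $j+1$. In particular, the errors do not accumulate over the levels.

The triangle inequality and Hall's theorem now match the nodes in $\Omega_i$ with these points, up to $\mathcal O(h_j)$. This is (T).

At the levels $j<j_0$, all conditions hold after enlarging $A$ and $\mu$. The last assertion follows from Lemma 4.2, since the regions are disjoint. □

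## 5 Characterization of the Admissible Regions

We can now state the main result.

**Theorem 5.1** *Let $\alpha>1$ not be an integer. For Lipschitz regions and lattice samples, the following statements are equivalent.*

(i) *Every region has a $C^\alpha$ boundary.*

(ii) *There are $A$, $B$ and $\mu$ such that, for every $J$, there is a path system with $B_j\le B$ and $\mu_j\le\mu$ at all levels.*

(iii) *There are $A$ and $\mu$ such that, along some sequence $J\to\infty$, conditions (R), (S) and (T) can be met at the highest level with $\mu_{2J}\le\mu$ and $B_{2J}=o(2^J)$.*

*If they hold, one can take $B=K$.*

**Proof.** Theorem 4.3 shows that (i) implies (ii) with $B=K$. Clearly (ii) implies (iii). Theorem 3.3 shows that (iii) implies (i). □

In particular, nothing is gained by letting the number of interruptions grow polynomially in $j$, as permitted in [14, Section 3.2, Remark 2].

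**Corollary 5.2** *Let $\alpha>1$ and assume lattice samples. Suppose that some region boundary is not $C^1$, or that $\alpha$ is not an integer and some region boundary is not $C^\alpha$. Then, for fixed $A$ and $\mu$, the highest level needs $B_{2J}\gtrsim2^J$ pathways for large $J$. This order is attained for suitable $A$. The hypothesis holds whenever*

* *$\Omega$ is the square,*
* *three regions have a common boundary point, or*
* *two regions have a common boundary point on $\partial\Omega$.*

**Proof.** If the lower bound failed, (H) would hold, contrary to Theorem 3.3.

For the upper bound, consider the samples at distance more than $(\kappa^{-1}+1)2^{-J}$ from all region boundaries. Traverse their maximal horizontal runs with constant speed, and give each remaining sample a constant pathway. Every run ends within $\mathcal O(2^{-J})$ of a boundary, so there are $\mathcal O(2^J)$ pathways.

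Finally, a $C^1$ region has Lebesgue density $1/2$ at each of its boundary points. The square has density $1/4$ at a corner, and a Lipschitz domain has upper density less than $1$ at its boundary points. So in each of the three cases some region is not $C^1$. □

The curves of Section 4 cross themselves unless the region is an annulus. A Poincaré–Hopf argument shows that this is unavoidable.

**Theorem 5.3** *Under the assumptions of Theorem 5.1, the path systems in (ii) exist with injective path functions if and only if every region has a $C^\alpha$ boundary and exactly one hole. This condition is already necessary for (iii) to hold with injective path functions.*

**Proof.** Sufficiency is part of Theorem 4.3. For necessity, assume (iii) with injective curves $\gamma$. The boundaries are $C^\alpha$ by Theorem 5.1.

Identify $\mathbb R^2$ with $\mathbb C$ and fix $i$. Let $E_J\subset\overline\Omega_i\times S^1$ be the closure of the set of pairs

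$$\big(\gamma(s),\ (\gamma'(s)/|\gamma'(s)|)^2\big),$$

where $s$ runs through the inner times of the pathways of $\Omega_i$. The second component encodes the unoriented tangent direction. Pass to a subsequence along which $E_J$ converges to a compact set $E$ in the Hausdorff metric. By (3.1), $E$ projects onto $\overline\Omega_i$.

Each $(z,e)\in E$ is a limit of such pairs, at times $s_J$, along this whole subsequence. By (S), the arcs $\gamma(s_J+\cdot)$ on $[-1,1]$ subconverge in $C^1$. The limit is an arc in $\overline\Omega_i$ through $z$. Its velocity there is nonzero by Lemma 3.1 and has the direction encoded by $e$.

Suppose that $(z,e),(z,e')\in E$ with $e\ne e'$. Along a common subsequence we obtain two limit arcs that cross transversally at $z$. Shorten them until they have no tangent direction in common. For large $J$, the approximating arcs then have disjoint time intervals. They also intersect, because a transversal crossing persists under small $C^1$ perturbations. This contradicts injectivity.

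So $E$ is the graph of a map $e:\overline\Omega_i\to S^1$, which is continuous since $E$ is compact. Its total winding number along the oriented boundary is therefore zero.

The limit arcs cannot leave $\overline\Omega_i$, so on the boundary $e$ is the square of the unit tangent. If $\Omega_i$ has $H$ holes, the theorem of turning tangents gives the winding number $2(1-H)$. Hence $H=1$. □

Our last result shows that the tolerance in Theorem 4.3 has the smallest possible order. It does not require lattice samples.

**Theorem 5.4** *Let $\alpha>1$, and let the samples be quasi-uniform. For each $A$ there is $\varepsilon=\varepsilon(A,\kappa)>0$ with the following property. For any $B$ and $\mu$, and all sufficiently large $J$, no path system satisfies $B_j\le B$ at all levels, $\mu_{2J}\le\mu$, and*

$$\mu_j\le\varepsilon\qquad\text{for }J\le j<2J .$$

*In particular, the tolerance $\mu2^{-j}$ at the lower levels cannot be achieved with constants independent of $J$.*

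**Proof.** Choose $\varepsilon$ so small that

$$36\,\varepsilon\,(4A+5\varepsilon)<\pi\kappa^2/4. \tag{5.1}$$

Fix $k\ge1$ with $(\mu+\kappa)2^{-k/2}\le\varepsilon$, and put $j_*=2J-k$. Suppose that such path systems exist for arbitrarily large $J$.

Translate so that the minimum of $y$ on $\overline\Omega$ is $0$. At an inner time of any level with $\gamma_2^j(s)\le2\tau^2$, the inequalities $\gamma_2^j(s\pm\tau)\ge0$ give $|(\gamma_2^j)'(s)|\lesssim\tau^\theta$. Fix $\tau\in(0,1)$ such that this bound is at most $\varepsilon/2$.

By (T), a node of level $j<2J$ is matched with a node of level $j+1$ of some even index $2\ell$. Call the nodes $2\ell$ and $2\ell+1$ its *children*. Each node of level $j_*$ is then the root of a binary tree whose leaves are matched with $2^k$ distinct samples. These groups of samples partition $I_{2J}$.

Only $\mathcal O(2^J)$ nodes have times that are not inner. On the other hand, $\gtrsim2^{2J}$ samples satisfy $y\le\tau^2$. So for large $J$ there is a tree whose nodes all have inner times and whose group contains such a sample.

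In this tree, the first child of a node of level $j$ is within $\varepsilon h_j$ of its parent, and the second child is within $Ah_j$ of the first. Hence the whole tree lies in $\{y\le2\tau^2\}$ for large $J$. By the choice of $\tau$, the heights of the two children then differ by at most $\varepsilon h_j$.

The open disks of radius $\kappa2^{-J}/2$ about the $2^k$ samples are disjoint and have total area $\pi\kappa^2h_{j_*}^2/4$. Since $\sum_{j\ge j_*}h_j\le4h_{j_*}$, they lie in a rectangle centered at the root with half-sides $(4A+5\varepsilon)h_{j_*}$ and $9\varepsilon h_{j_*}$. This contradicts (5.1). □

**Remark 1.** In Theorem 4.3, lattice samples cannot be replaced by arbitrary quasi-uniform samples. In the coordinates of Section 3.2, take samples whose limiting density near the origin has different constant values for $x<0$ and $x>0$. The proof of Lemma 3.2 would give (3.2) for $x\ne0$, with the right-hand side multiplied by a step function. This is impossible, because the left-hand side is continuous in $x$.

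**Remark 2.** The constants $A$ and $\mu$ in Theorem 4.3 depend on the regions, and $\mu$ need not be small. We have not determined its least possible value.
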